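# Norm Verification with Differential Secrecy and No Trusted Coin: The Trade-off Between Rounds and Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Talwar (2022) showed that servers holding additive shares of a vector in $\mathbb R^d$ can privately distinguish norm at most $1$ from norm more than $\rho$, with a gap $\rho$ independent of $d$ and no proof from the client. To tolerate an arbitrary malicious server, that protocol assumes that a trusted source chooses a random projection.

We determine the cost of removing this assumption for two servers. The client sends only its shares. Secrecy is information-theoretic, holds for every sharing against a malicious server, and covers the accept/reject bit. For fixed positive privacy and error parameters $\varepsilon\le 1/2$, $\delta\le\varepsilon/20$ and $\beta\le1/20$, the best gap achievable with $r\ge 2$ messages is $\Theta((\log^{(r-2)}d)^{1/4})$, where $\log^{(j)}$ is the $j$-fold logarithm. A dimension-free gap therefore takes $\log^*d\pm O(1)$ messages, whereas two suffice for honest-but-curious servers. The lower bound allows arbitrary nonlinear messages of unlimited length.

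## 1 Introduction

We study how well two servers can check the Euclidean norm of a vector that is additively shared between them. They should accept vectors of norm at most $1$ and reject those of norm more than $\rho$. In private aggregation, the *gap* $\rho$ limits how far one malicious client can move the sum.

Talwar [Tal22] showed that this check needs no help from the client if secrecy is relaxed to an $(\varepsilon,\delta)$-differential privacy guarantee. The servers apply a random projection $W$ to their shares, add noise, and test the norm of the result. Let $\beta$ be the error probability and put $L=\ln\frac1{\delta\beta}$. Projecting to $\Theta(L)$ dimensions gives gap $O(L/\varepsilon)$.

Privacy here depends on $W$ being random. As [Tal22] points out, a server that chooses $W$ can align it with a vector it wishes to detect. The guarantee against arbitrary malicious servers [Tal22, Theorem 16] therefore assumes an oracle that samples $W$. Two computationally unbounded parties cannot toss even one fair coin, so they cannot implement this oracle. How much of the result survives without it?

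We show that the answer depends on the number of messages. With $r$ messages, the last being the verdict, the optimal gap satisfies
$$
\Omega\!\left(\frac{(\log^{(r-2)}d)^{1/4}}{\varepsilon}\right)\ \le\ \rho\ \le\ O\!\left(\frac{L^{3/4}(\log^{(r-2)}d)^{1/4}+L}{\varepsilon}\right)
$$
whenever $\varepsilon\le1/2$, $\delta\le\varepsilon/20$ and $\beta\le1/20$. The implied constants are absolute.

Thus for fixed parameters, two messages give gap $\Theta(d^{1/4})$, three give $\Theta((\log d)^{1/4})$, and four give $\Theta((\log\log d)^{1/4})$. With $\log^*d+2$ messages we recover the gap $O(L/\varepsilon)$, and no constant number of messages gives a dimension-free gap. The lower bound extends to more servers when every proper coalition must be tolerated.

These results concern information-theoretic protocols in which the client sends nothing but additive shares. Secrecy must hold for each fixed sharing and must cover the verdict. Given its oracle, the verification stage of [Tal22] has all of these properties.

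The protocol is simple, and we present it first. The servers reduce the dimension in stages. In each stage one server picks a row, and the other a column, of a fixed public table of matrices. One honest choice is enough to preserve the length of the secret vector, and each stage replaces the dimension by roughly its logarithm.

The lower bound is our main result. A general protocol need not select a projection at all, and its messages may depend discontinuously on the shares from the start. We nevertheless extract projections from it. We reveal a Gaussian input in small increments, so that at each step the likelihood of a transcript depends, to first order, on a single direction. We split this direction into orthogonal pieces according to which message chose them. Resampling each piece in the input of the party that did *not* choose it makes the two inputs look independent to that transcript.

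We then show that a cheating party can disguise this resampling as ordinary Gaussian noise, by biasing its own messages. By privacy, the resampling cannot destroy the acceptance probability. So a protocol that accepts equal inputs also accepts independent ones, which contradicts soundness. The disguise costs one exponential per message, and this matches the protocol.

Some questions remain open. Our bounds differ by a factor $O(L)$, and our tables are not explicit. We also do not know the optimal gap when secrecy is required only on average over the client's choice of shares.

## 2 Related Work

Differential privacy as a security notion for distributed protocols was studied by Beimel, Nissim and Omri [BNO08]. Prio [CB17], fully linear proofs [BBC+19] and PINE [ROCT24] verify secret-shared inputs using a proof from the client. In particular, PINE removes the gap with $\tilde O(\sqrt d)$ extra field elements. Boneh et al. [BBC+23] show that arithmetic sketches, an algebraic class of tests, cannot verify Euclidean norm constraints. We know of no earlier lower bound on the rounds needed for approximate, proof-free verification.

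McGregor et al. [MMP+10] and Haitner et al. [HMST22] prove limits on the accuracy of two-party differentially private protocols. Like [MMP+10], we use the product form of transcript probabilities. Those limits apply to honest-but-curious parties and to any number of rounds. The obstruction found here disappears if the parties are honest-but-curious, and also if they have enough rounds.

The closest earlier work is on random selection [GGL98, GVZ06] and leader election [RZ01]. Sanghvi and Vadhan [SV08] show that two parties can select an $n$-bit string with bounded bias in $2\log^*n+O(1)$ rounds, and need $\log^*n-\log^*\log^*n-O(1)$. Our protocol combines the repeated shrinking used in this literature with gradual dimension reduction as in [KMN11].

The lower bound of [SV08] does not apply to our problem. Their parties have no inputs and must resist every small target set. Our verifiers need not select anything, and a cheater succeeds only by learning about a short shift of the other's input.

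Our proof borrows three general techniques: spectral decompositions in the style of weak regularity [FK99], revealing a Gaussian along a Brownian path (see, e.g., [Eld15]), and Ingster's second-moment bound for Gaussian mixtures [IS03].

## 3 Definitions

The verifiers are Alice and Bob. They hold $a,b\in\mathbb R^d$, and the shared vector is $x=a-b$. This is additive sharing with the second share negated. We write $\log^{(0)}d=d$ and $\log^{(j+1)}d=\max\{1,\ln\log^{(j)}d\}$, and $\log^*d$ for the least $j$ with $\log^{(j)}d=1$. The $j$-fold exponential is $\exp^{(j)}$.

**Definition 1 (Protocol).** In an *$r$-message protocol*, $r\ge2$, the verifiers send messages alternately, Alice first, using only private randomness. Messages are finite strings of unrestricted length, and their probabilities are Borel functions of the sender's input. The last message is the verdict, Accept or Reject.

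**Definition 2 (Completeness and Soundness).** A protocol has *gap $\rho$ and error $\beta$* if honest verifiers accept with probability at least $1-\beta$ whenever $\|a-b\|\le1$, and with probability at most $\beta$ whenever $\|a-b\|>\rho$.

Distributions $P,P'$ are *$(\varepsilon,\delta)$-close* if $P(E)\le e^\varepsilon P'(E)+\delta$ and $P'(E)\le e^\varepsilon P(E)+\delta$ for all events $E$.

**Definition 3 (Differential Zero Knowledge).** A protocol is *$(\varepsilon,\delta)$-DZK* if the following holds, and also holds with the roles exchanged. For every $a$ and every strategy of Alice there is a distribution $\mathcal D$ such that, for all $b$ with $\|a-b\|\le1$, the transcript with honest Bob on input $b$ is $(\varepsilon,\delta)$-close to $\mathcal D$.

It is convenient to have a version without a simulator.

**Definition 4.** A protocol is *$(\varepsilon,\delta)$-private at radius $R$* if, for every strategy of either verifier, any two inputs of the honest verifier at distance at most $R$ give $(\varepsilon,\delta)$-close transcripts.

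**Attack Model.** As in [Tal22], a cheating verifier is computationally unbounded, and completeness and soundness are required only when both verifiers are honest. Definition 3 quantifies over all valid shares, as do [Tal22, Definition 5] and the strong zero knowledge of [ROCT24, Definition 2.2].

Talwar discusses two conventions, according to whether the simulator is given the verdict. He adopts the one in which it is, leaving the privacy cost of the output to a separate analysis. However, his simulator [Tal22, Algorithm 4] generates the verdict itself. We use the other convention, and our lower bound depends on this choice.

To see why the verdict should be counted, let Alice pick $W$ and send her noisy projection, and let Bob reply with the verdict. Alice receives nothing but the verdict. Yet by aligning $W$ with a candidate $x$, she can make the verdict tell $x$ from $0$ almost perfectly.

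## 4 Preliminaries

We first relate the two privacy notions.

**Proposition 5.** A protocol that is $(\varepsilon,\delta)$-private at radius $1$ is $(\varepsilon,\delta)$-DZK. If $0<\varepsilon\le1/2$, an $(\varepsilon,\delta)$-DZK protocol is $(1,2\delta/\varepsilon)$-private at radius $1/(2\varepsilon)$.

*Proof.* For the first claim, let $\mathcal D$ be the transcript distribution for $b=a$.

For the second, fix a strategy of Alice, say. If $\|b-b'\|\le2$, take $a$ to be their midpoint. Both transcripts are then close to the same $\mathcal D$. Let $j=\lfloor 1/(2\varepsilon)\rfloor\ge1/(4\varepsilon)$. Inputs at distance at most $2j$ give transcripts joined by $2j$ steps of $(\varepsilon,\delta)$-closeness. These transcripts are $(2j\varepsilon,\delta')$-close, with $\delta'=\delta\sum_{i<2j}e^{i\varepsilon}\le(e-1)\delta/\varepsilon$. ∎

Partial transcripts are the nodes of a tree. For a node $v$, let $A_v(a)$ be the product of the conditional probabilities of honest Alice's messages in $v$. Define $B_v(b)$ likewise. An honest execution reaches $v$ with probability $A_v(a)B_v(b)$.

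Any strategy of Alice has weights $A^*_v$ of the same kind. Privacy at radius $R$ gives
$$
\sum_v A^*_v\,\big(B_v(b)-e^\varepsilon B_v(b')\big)_+\le\delta\qquad\text{if }\|b-b'\|\le R, \tag{1}
$$
where $v$ ranges over the nodes of any one depth. The symmetric statement holds for Bob. To combine the two we use the following inequality for nonnegative reals:
$$
(AB-A'B')_+\le B\,(A-A')_++A\,(B-B')_+ . \tag{2}
$$

We use three standard results.

**Lemma 6** ([DR14, Theorem A.1]). Let $\varepsilon,\delta\in(0,1)$ and $\|z\|\le 2$. If $\sigma\ge4\sqrt{\ln(4/\delta)}/\varepsilon$, then $\mathcal N(0,\sigma^2I)$ and $\mathcal N(z,\sigma^2I)$ are $(\varepsilon,\delta/2)$-close.

**Lemma 7** ([Ach03]). Let $W\in\mathbb R^{m\times n}$ have independent uniform $\pm1/\sqrt m$ entries. For a unit vector $x$ and $0<t\le1/2$, we have $\Pr[\,|\|Wx\|^2-1|>t\,]\le2e^{-mt^2/6}$.

**Theorem 8** (Hypercontractivity [Nel73]). Let $c,g$ be independent standard Gaussian vectors, let $\eta\in(0,1]$, and put $c'=\sqrt{1-\eta}\,c+\sqrt\eta\,g$. For nonnegative $f,h$, we have $\mathbb E f(c)h(c')\le\|f\|_{2-\eta}\|h\|_2$. The norms are taken under the standard Gaussian measure.

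We also use Gaussian concentration [Led01]. A $\lambda$-Lipschitz function of a standard Gaussian vector has variance at most $\lambda^2$, and it deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2\lambda^2)}$.

Finally, we need a discrete form of the Itô representation theorem, and we include the standard proof.

**Lemma 9.** Let $f:\mathbb R^d\to\mathbb R$ be square integrable under $\mathcal N(0,I)$. Let $\Delta_1,\dots,\Delta_T$ be independent $\mathcal N(0,I/T)$ vectors with sum $c$. Let $U$ be the orthogonal projection of $f(c)$ onto the space of sums $\sum_t\langle H_t,\Delta_t\rangle$, where $H_t$ is a square-integrable function of $\Delta_1,\dots,\Delta_{t-1}$. Then $\|f(c)-\mathbb Ef(c)-U\|_2\to0$ as $T\to\infty$.

*Proof.* The map from $f$ to the residual is a linear contraction for every $T$. So it suffices to check the functions $f(z)=e^{\langle u,z\rangle-\|u\|^2/2}$, whose span is dense. For these, $H_t=T\,\mathbb E[f(c)\Delta_t\mid\Delta_{<t}]=u\,\mathbb E[f(c)\mid\Delta_{<t}]$. Hence
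$$
\|U\|_2^2=\frac{\|u\|^2}T\sum_{t=1}^Te^{\|u\|^2(t-1)/T}\longrightarrow e^{\|u\|^2}-1=\operatorname{Var}f(c).\qquad∎
$$

## 5 Warm-up: Choosing a Projection Without a Trusted Coin

Say that a matrix $W$ is *$\gamma$-bad* for $x$ if $|\|Wx\|-\|x\||>\gamma\|x\|$. We begin by constructing tables that have very few bad entries for every $x$.

**Lemma 10.** There is an absolute constant $C_1$ with the following property. Let $n\ge1$, let $\gamma,\zeta\in(0,1/2]$, let $m\ge C_1\gamma^{-2}\ln\frac n{\gamma\zeta}$ be an integer, and put $N=\lceil6n^2/(\gamma\zeta)\rceil$. There is an $N\times N$ table of $m\times n$ matrices such that, for every $x\in\mathbb R^n$, at most $\zeta N$ of its $N^2$ entries are $\gamma$-bad for $x$.

*Proof.* Fill the table with independent matrices from Lemma 7. For a fixed unit vector, each entry is $\gamma/2$-bad with probability at most $2e^{-m\gamma^2/24}$. This is at most $N^{-2}$ if $C_1$ is large enough. With $t=\lfloor\zeta N\rfloor+1$, the probability of having at least $t$ such entries is at most
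$$
\binom{N^2}{t}N^{-2t}\le \frac1{t!}\le 2^{1-t}\le2^{-5n^2/\gamma}.
$$
The unit sphere has a $\gamma/(2\sqrt n)$-net of size at most $(1+4\sqrt n/\gamma)^n<2^{5n^2/\gamma}$. So some table has at most $\zeta N$ entries that are $\gamma/2$-bad for each net point. Every entry has operator norm at most $\sqrt n$. Hence an entry that is $\gamma$-bad for a unit vector is $\gamma/2$-bad for the nearest net point. ∎

The tables are part of the description of the protocol. They work for every $x$, including vectors chosen with knowledge of the tables.

Fix $\varepsilon,\delta,\beta\in(0,1/2]$ and $L=\ln\frac1{\delta\beta}$. Put $\gamma_i=2^{i-r}$ and $\zeta_i=\gamma_i\min\{\delta,\beta\}$. Let $d_0=d$, and for $1\le i\le r-2$ let
$$
d_i=\Big\lceil C_1\gamma_i^{-2}\ln\frac{d_{i-1}}{\gamma_i\zeta_i}\Big\rceil .
$$
Table $i$ is a table of $d_i\times d_{i-1}$ matrices from Lemma 10, with parameters $\gamma_i,\zeta_i$. Finally, set $m=d_{r-2}$, $\sigma=4\sqrt{\ln(4/\delta)}/\varepsilon$ and $\xi=4\sigma\sqrt{\ln(4/\beta)}$.

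> **Algorithm 1: Norm verification with $r$ messages.**
>
> 1. For $i=1,\dots,r-2$, message $i$ names a uniformly random row of table $i$, and message $i+1$ names a uniformly random column. Let $W_i$ be the selected entry. Let $W=W_{r-2}\cdots W_1$, with $W=I$ if $r=2$.
> 2. The sender of message $r-1$, holding share $z$, appends to it the vector $y$ obtained by rounding $Wz+\mathcal N(0,\sigma^2I_m)$ to the grid $m^{-1/2}\mathbb Z^m$.
> 3. The other verifier, holding share $z'$, sends Accept if $\|y-Wz'\|+\mathcal N(0,\sigma^2)\le\sigma\sqrt m+2+\xi$, and Reject otherwise.
>
> A malformed message is treated as a fixed default message.

**Lemma 11.** We have $m=O(\log^{(r-2)}d+L)$. If at least one verifier is honest, then for every $x$, we have $\|x\|/2\le\|Wx\|\le2\|x\|$ except with probability $\min\{\delta,\beta\}/2$.

*Proof.* We show by induction that $d_i\le C_2\gamma_i^{-3}(\log^{(i)}d+L)$ for an absolute constant $C_2\ge1$. The case $i=0$ is clear. The bound for $i-1$ gives
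$$
\ln\frac{d_{i-1}}{\gamma_i\zeta_i}\le\ln(8C_2)+5\ln\frac1{\gamma_i}+\log^{(i)}d+2L\le\frac{\ln(8C_2)+7}{\gamma_i}\,(\log^{(i)}d+L).
$$
So it suffices that $C_2\ge C_1(\ln(8C_2)+7)+1$. Since $\gamma_{r-2}=1/4$, the bound on $m$ follows.

Next, condition on $W_1,\dots,W_{i-1}$, and consider the entries of table $i$ that are $\gamma_i$-bad for $W_{i-1}\cdots W_1x$. An honestly chosen row contains such an entry with probability at most $\zeta_i$. In any row, an honestly chosen column hits one with probability at most $\zeta_i$. At least one of the two choices is honest. The claim follows because $\sum_i\zeta_i\le\min\{\delta,\beta\}/2$ and $\sum_i\gamma_i\le1/2$. ∎

**Theorem 12 (Completeness and Soundness).** Algorithm 1 has error $\beta$ and gap $O\big((L^{3/4}(\log^{(r-2)}d)^{1/4}+L)/\varepsilon\big)$.

*Proof.* Fix $W$ satisfying the conclusion of Lemma 11 for $x=a-b$. Up to a rounding error of $1/2$, the statistic in Step 3 is $\|Wx+\sigma g\|+\sigma g'$, where $(g,g')$ is a standard Gaussian vector. This is a $\sqrt2\sigma$-Lipschitz function of $(g,g')$. Its mean is within $\sigma$ of $(\|Wx\|^2+\sigma^2m)^{1/2}$, because the first term has variance at most $\sigma^2$. By concentration, the statistic is within $\xi$ of $(\|Wx\|^2+\sigma^2m)^{1/2}$ except with probability $\beta/2$.

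Suppose that it is. If $\|x\|\le1$, then $\|Wx\|\le2$ and the verifiers accept. Since $\xi\ge2$, they reject whenever $\|Wx\|^2>6\xi\sigma\sqrt m+9\xi^2$. So we may take $\rho=2(6\xi\sigma\sqrt m+9\xi^2)^{1/2}$, which has the stated order. ∎

**Theorem 13 (DZK).** Algorithm 1 is $(\varepsilon,\delta)$-DZK.

*Proof.* Fix a cheating strategy and two inputs of the honest verifier that differ by $x$, where $\|x\|\le1$. The distribution of the rows and columns does not depend on the honest input. Except with probability $\delta/2$, they give $\|Wx\|\le2$.

Condition on such rows and columns. The honest verifier uses its input once, either in Step 2 or in Step 3. In both cases it adds Gaussian noise to a quantity that differs by at most $\|Wx\|$ between the two inputs, and then post-processes the result. Lemma 6 and Proposition 5 finish the proof. ∎

If the verifiers are honest-but-curious, Alice can instead draw $W$ directly from Lemma 7 with $m=O(L)$. The same analysis then gives gap $O(L/\varepsilon)$ with two messages. This is essentially the protocol of [Tal22].

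## 6 Private Protocols with Few Messages Cannot Test Equality

We now show that a private protocol with few messages has little power to tell equal inputs from independent ones.

**Theorem 14.** Let $r\ge2$, $\varepsilon,\delta\ge0$, $\theta\in(0,1/2]$ and $\eta\in(0,1]$, and suppose that
$$
d\ge\exp^{(r-2)}\!\Big(\frac{12800\,(\varepsilon+\ln(1/\theta))}{\eta^2}\Big).
$$
Consider an $r$-message protocol that is $(\varepsilon,\delta)$-private at radius $R=2\sqrt{\eta d/\theta}$. Let $p_{\rm eq}$ be its acceptance probability on $a=b\sim\mathcal N(0,I)$. Let $p_{\rm ind}$ be its acceptance probability on independent $a,b\sim\mathcal N(0,(1+\eta)I)$. Then
$$
p_{\rm eq}\le e^{2\varepsilon}p_{\rm ind}+4\delta+8\theta .
$$

We fix such a protocol for the rest of the section and put $k=r-1$. A *leaf* is a node $\ell$ of depth $k$, that is, a transcript without its verdict. We write $\ell_i$ for its prefix of length $i$, and $\ell^+$ for $\ell$ followed by Accept. Alice chooses the nodes of odd depth and Bob those of even depth.

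Let $F_v(c)=A_v(c)B_v(c)$ and $q_v=\mathbb EF_v(c)$, where $c\sim\mathcal N(0,I)$. We discard nodes of depth at most $k$ with $q_v=0$, since they are almost surely not reached. For a child $w$ of $v$, put $q(w\mid v)=q_w/q_v$. Finally, set
$$
K=(e^\varepsilon/\theta)^{4/\eta}\ \ge\ 8e^{4\varepsilon}/\theta .
$$

### 6.1 Transcripts carry little information

However long the messages are, a typical transcript multiplies the density of $c$ by at most $K$.

**Lemma 15.** $\ \sum_\ell\mathbb E\big[F_\ell(c)\,\mathbf 1\{F_\ell(c)>Kq_\ell\}\big]\le2\delta+2\theta$.

*Proof.* Let $c'$ be as in Theorem 8. Since $\mathbb E\|c-c'\|^2\le2\eta d$, we have $\|c-c'\|\le R$ except with probability $\theta$. Apply (1) and its symmetric version to the strategies that play honestly with input $c$. By (2),
$$
\sum_\ell\mathbb E\big(F_\ell(c)-e^{2\varepsilon}F_\ell(c')\big)_+\le2\delta+\theta .
$$
Moreover, $F_\ell(c)\le(F_\ell(c)-e^{2\varepsilon}F_\ell(c'))_++e^\varepsilon\sqrt{F_\ell(c)F_\ell(c')}$.

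To bound the square-root term, put $G=F_\ell/q_\ell$, so that $\mathbb EG=1$. Theorem 8 gives
$$
\mathbb E\Big[\mathbf 1\{G(c)>K\}\sqrt{G(c)G(c')}\Big]\le\Big(\mathbb E\big[G^{1-\eta/2}\mathbf 1\{G>K\}\big]\Big)^{1/(2-\eta)}\le K^{-\eta/4}=e^{-\varepsilon}\theta .
$$
Multiply by $e^\varepsilon q_\ell$ and sum over $\ell$. ∎

### 6.2 Attributing a direction to the messages

Suppose that each leaf has a direction attached to it. We split that direction among the messages. The part assigned to a message has low rank once the message is known. For every message after the first, it is also spread out beforehand.

In this subsection and the next, $n_1,\dots,n_k\ge1$ are arbitrary reals. We put $m_i=n_i$ for $i<k$, and $m_k=1$.

**Lemma 16.** Let $u_\ell\in\mathbb R^d$ satisfy $\|u_\ell\|\le1$ for every leaf $\ell$. There are orthogonal projections $Q_w$, one for each node of depth $1,\dots,k$ and depending measurably on $(u_\ell)$, with the following properties.

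(a) For each leaf $\ell$, the ranges of $Q_{\ell_1},\dots,Q_{\ell_k}$ are mutually orthogonal.

(b) If $w$ has depth $i$, then $Q_w$ has rank at most $m_i$.

(c) If $v$ has depth $i-1$, where $2\le i\le k$, then $\sum_wq(w\mid v)\,Q_w\preceq(n_i/n_{i-1})I$.

(d) For each leaf $\ell$, we have $\|(I-\sum_iQ_{\ell_i})u_\ell\|^2\le1/n_k$.

*Proof.* Let $\Sigma_v=\sum_{\ell\text{ extending }v}(q_\ell/q_v)\,u_\ell u_\ell^\top$. This matrix has trace at most $1$, and $\Sigma_v=\sum_wq(w\mid v)\Sigma_w$.

We work down from the root, where we put $P_{\rm root}=I$. Let $w$ be a child of $v$ at depth $i$. Let $Q_w$ project onto the eigenspaces of $P_v\Sigma_wP_v$ with eigenvalue at least $1/n_i$, and let $P_w=P_v-Q_w$.

The range of $Q_w$ lies in that of $P_v$. So $P_w$ is an orthogonal projection, and (a) holds. The trace bound gives (b) for $i<k$. For $i=k$, the matrix $\Sigma_w$ has rank at most one. By construction,
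$$
Q_w\preceq n_iP_v\Sigma_wP_v\qquad\text{and}\qquad P_w\Sigma_wP_w\preceq I/n_i .
$$
Averaging the first inequality over $w$ and then applying the second at $v$ gives (c). The second inequality at a leaf is (d). ∎

### 6.3 Decoupling the inputs

We next attach a random shift $s_w$ to each node. Given a vector $c$ and these shifts, define for each leaf
$$
a_\ell=c+\sum_{i\text{ even}}s_{\ell_i},\qquad b_\ell=c+\sum_{i\text{ odd}}s_{\ell_i}. \tag{3}
$$
Thus each verifier's messages move the input of the *other* verifier.

**Lemma 17.** For each leaf let $f_\ell,h_\ell:\mathbb R^d\to[0,1]$ be measurable, with all but finitely many identically zero. There are jointly distributed vectors $c\sim\mathcal N(0,I)$ and $(s_w)$ with the following properties.

(a) Each $a_\ell$ and each $b_\ell$ has law $\mathcal N(0,I)$, and
$$\mathbb E f_\ell(a_\ell)h_\ell(b_\ell)\le\mathbb Ef_\ell(c)\,\mathbb Eh_\ell(c)+2/\sqrt{n_k}.$$

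(b) If $w$ has depth $i$, then $\mathbb E\exp(\|s_w\|^2/(32m_i))\le2$.

(c) If $v$ has depth $i-1$, where $2\le i\le k$, then
$$\sum_{w,w'}q(w\mid v)\,q(w'\mid v)\,\mathbb E|\langle s_w,s_{w'}\rangle|\le6m_i\sqrt{n_i/n_{i-1}}.$$

*Proof.* Choose $T$ so that the residual in Lemma 9 has norm at most $1/(2\sqrt{n_k})$ for every $f_\ell$ and $h_\ell$. Let $\Delta_t,\Delta_t'$, for $t\le T$, be independent $\mathcal N(0,I/T)$ vectors, and put $D_t=\Delta'_t-\Delta_t$. We take
$$
c=\sum_t\Delta_t,\qquad s_w=\sum_tQ_{w,t}D_t,
$$
where the projections $Q_{w,t}$ depend only on the steps before $t$.

These projections are defined recursively. By (3), the earlier steps determine the first $t-1$ increments of every $a_\ell$ and $b_\ell$. Let $H_{\ell,t}$ be the $t$-th coefficient from Lemma 9 for $f_\ell$, evaluated at those increments of $a_\ell$. Define $H'_{\ell,t}$ in the same way from $h_\ell$ and $b_\ell$. Now obtain $(Q_{w,t})_w$ from Lemma 16 with $u_\ell=H_{\ell,t}/\|H_{\ell,t}\|$, taking $u_\ell=0$ if $H_{\ell,t}=0$.

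*(a)* Fix $\ell$ and $t$. Let $Q^{\rm ev}$ and $Q^{\rm od}$ be the sums of $Q_{\ell_i,t}$ over even and odd $i$. They are projections with orthogonal ranges. The $t$-th increments of $a_\ell$ and $b_\ell$ are
$$
\Delta^a_t=(I-Q^{\rm ev})\Delta_t+Q^{\rm ev}\Delta'_t,\qquad \Delta^b_t=(I-Q^{\rm od})\Delta_t+Q^{\rm od}\Delta_t' .
$$
Given the past, each has law $\mathcal N(0,I/T)$. Their cross-covariance is $P_t/T$, where $P_t=I-Q^{\rm ev}-Q^{\rm od}$. In particular, each of the sequences $(\Delta^a_t)$ and $(\Delta^b_t)$ is i.i.d., so $a_\ell$ and $b_\ell$ are standard Gaussian.

Let $U=\sum_t\langle H_{\ell,t},\Delta^a_t\rangle$ and $V=\sum_t\langle H'_{\ell,t},\Delta_t^b\rangle$. Both have $L^2$ norm at most $1$. By the choice of $T$, the covariance of $f_\ell(a_\ell)$ and $h_\ell(b_\ell)$ is at most $\mathbb E\,UV+1/\sqrt{n_k}$. By Lemma 16(d) and Cauchy–Schwarz,
$$
\mathbb E\,UV=\frac1T\sum_t\mathbb E\langle P_tH_{\ell,t},H'_{\ell,t}\rangle\le\frac1{T\sqrt{n_k}}\sum_t\mathbb E\|H_{\ell,t}\|\|H'_{\ell,t}\|\le\frac{\|U\|_2\|V\|_2}{\sqrt{n_k}}\le\frac1{\sqrt{n_k}} .
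$$

*(b)* Let $z\sim\mathcal N(0,I)$ be independent of everything else. Put $\lambda=1/(16m_i)$ and $\Phi=\frac2T\sum_t\|Q_{w,t}z\|^2$. Given $z$, the variable $\langle z,s_w\rangle$ is a sum of conditionally centered Gaussian increments, whose conditional variances add up to $\Phi$. So $\mathbb E\exp(2\sqrt\lambda\langle z,s_w\rangle-2\lambda\Phi)=1$. By Cauchy–Schwarz and then convexity,
$$
\mathbb Ee^{\lambda\|s_w\|^2/2}=\mathbb Ee^{\sqrt\lambda\langle z,s_w\rangle}\le\big(\mathbb Ee^{2\lambda\Phi}\big)^{1/2}\le\Big(\frac1T\sum_t\mathbb Ee^{4\lambda\|Q_{w,t}z\|^2}\Big)^{1/2}\le(1-8\lambda)^{-m_i/4}\le2 .
$$
Here we used that $z$ is independent of $Q_{w,t}$, which has rank at most $m_i$.

*(c)* Draw $w,w'$ from $q(\cdot\mid v)$, independently of each other and of the process. Put $\kappa=n_i/n_{i-1}$, and let $s_{w,t}$ denote the partial sums of $s_w$. They satisfy $\mathbb E\|s_{w,t}\|^2\le2m_i$. We have
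$$
\langle s_w,s_{w'}\rangle=\sum_t\langle s_{w,t-1},Q_{w',t}D_t\rangle+\sum_t\langle s_{w',t-1},Q_{w,t}D_t\rangle+\sum_t\langle Q_{w,t}D_t,Q_{w',t}D_t\rangle .
$$
The first sum is a martingale with second moment $\frac2T\sum_t\mathbb E\|Q_{w',t}s_{w,t-1}\|^2$. Averaging over $w'$ with Lemma 16(c) bounds this by $4\kappa m_i$. The second sum is symmetric.

Each term of the third sum has absolute value at most $\|Q_{w',t}Q_{w,t}D_t\|\,\|Q_{w',t}D_t\|$. The two factors have second moments at most $2\kappa m_i/T$ and $2m_i/T$. Altogether,
$$
\mathbb E|\langle s_w,s_{w'}\rangle|\le4\sqrt{\kappa m_i}+2m_i\sqrt\kappa\le6m_i\sqrt\kappa.\qquad∎
$$

### 6.4 The attack

Privacy does not directly compare $c$ with $b_\ell$, because $b_\ell$ depends on messages that have not yet been sent. A cheating verifier gets around this by reversing the order. It first draws a Gaussian shift, and then favors the messages whose shifts best explain it.

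In this subsection $c$ and $(s_w)$ are fixed, and we abbreviate $F_v=F_v(c)$. Let $\eta_1,\dots,\eta_k>0$ sum to $\eta$. Define the smoothed weights $\bar A_v(a)=\mathbb EA_v(a+y)$ and $\bar B_v(b)=\mathbb EB_v(b+y)$, where $y\sim\mathcal N(0,\eta I)$.

Suppose that some nodes of depth $1,\dots,k$ are designated *regular*. We require that regular nodes have $F_w>0$ and uniformly bounded shifts, and that $\|s_w\|\le R/2$ for regular nodes of depth one. Let $\mathcal R$ be the set of leaves $\ell$ for which $\ell_1,\dots,\ell_k$ are all regular. For a node $v$ of depth $i-1$, where $2\le i\le k$, put
$$
\Gamma_v=\Big(\sum_{w,w'\text{ regular children of }v}F_wF_{w'}\big(e^{\langle s_w,s_{w'}\rangle/\eta_i}-1\big)\Big)^{1/2}.
$$
The proof below shows that the sum is a variance, so it is nonnegative.

**Lemma 18.** With $v$ ranging over nodes of depth $1,\dots,k-1$,
$$
\sum_{\ell\in\mathcal R}\big(F_{\ell^+}-e^{2\varepsilon}\bar A_{\ell^+}(a_\ell)\bar B_{\ell^+}(b_\ell)\big)_+\le2\delta+2\theta+\sum_v\Gamma_v .
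$$

*Proof.* By (2), it is enough to prove
$$
\sum_{\ell\in\mathcal R}A_{\ell^+}(c)\big(B_{\ell^+}(c)-e^\varepsilon\bar B_{\ell^+}(b_\ell)\big)_+\le\delta+\theta+\sum_{v\text{ of even depth}}\Gamma_v \tag{4}
$$
and its counterpart with the verifiers exchanged and $v$ of odd depth.

Let $J$ be the set of odd $i$ with $3\le i\le k$. Draw independent $y_i\sim\mathcal N(0,\eta_iI)$ for $1\le i\le k$, and let $y=\sum_iy_i$. For $w$ of depth $i$, and for regular $v$, put
$$
\Lambda_w=\exp\Big(\frac{\langle y_i,s_w\rangle-\|s_w\|^2/2}{\eta_i}\Big),\qquad Z_v=\sum_{w\text{ regular child of }v}\frac{F_w}{F_v}\Lambda_w .
$$
Thus $\Lambda_w$ is the likelihood ratio of $\mathcal N(s_w,\eta_iI)$ to $\mathcal N(0,\eta_iI)$ at $y_i$. We have $\mathbb E\Lambda_w=1$. For nodes $w,w'$ of depth $i$, we have $\operatorname{Cov}(\Lambda_w,\Lambda_{w'})=e^{\langle s_w,s_{w'}\rangle/\eta_i}-1$. Hence $\mathbb EZ_v\le1$ and
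$$
F_v\,\mathbb E(Z_v-1)_+\le F_v\sqrt{\operatorname{Var}Z_v}=\Gamma_v. \tag{5}
$$

For fixed $y_1,\dots,y_k$, consider the following strategy of Alice. At a regular node $v$ of depth $i-1$ with $i\in J$, she moves to each regular child $w$ with probability
$$
\frac{F_w}{F_v}\cdot\frac{\Lambda_w}{\max\{1,Z_v\}},
$$
and assigns any remaining probability arbitrarily. Everywhere else she plays honestly with input $c$. Note that $F_w/F_v$ is her honest probability of moving to $w$.

Define
$$
\psi_\ell(x)=A_{\ell^+}(c)\big(B_{\ell^+}(c)-e^\varepsilon B_{\ell^+}(c+x)\big)_+\in[0,F_\ell].
$$
Suppose that $\|y\|\le R/2$. For each regular first message $w$, apply (1) to the strategy that sends $w$ and then continues as above. Use the inputs $b=c$ and $b'=c+s_w+y$, which are within distance $R$. Multiplying by $A_w(c)$ and summing over $w$ gives
$$
\sum_{\ell\in\mathcal R}\psi_\ell(s_{\ell_1}+y)\prod_{i\in J}\frac{\Lambda_{\ell_i}}{\max\{1,Z_{\ell_{i-1}}\}}\le\delta. \tag{6}
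$$
For any $y$, the left side is at most $1$, since it is bounded by a sum of transcript probabilities. By Markov's inequality, $\Pr[\|y\|>R/2]\le\theta$. So the left side of (6) has expectation at most $\delta+\theta$.

We now remove the denominators. We have
$$1-\prod_{i\in J}\frac1{\max\{1,Z_{\ell_{i-1}}\}}\le\sum_{i\in J}\Big(1-\frac1{Z_{\ell_{i-1}}}\Big)_+.$$
The pair $(\Lambda_{\ell_i},Z_{\ell_{i-1}})$ depends only on $y_i$, and $\psi_\ell\le F_\ell$. Therefore removing the denominators increases the expectation by at most
$$
\sum_{i\in J}\sum_{\ell\in\mathcal R}F_\ell\,\mathbb E\Big[\Lambda_{\ell_i}\Big(1-\frac1{Z_{\ell_{i-1}}}\Big)_+\Big]\le\sum_{i\in J}\ \sum_{v\text{ regular of depth }i-1}F_v\,\mathbb E(Z_v-1)_+ .
$$
Here we used $\sum_{\ell\text{ extending }w}F_\ell\le F_w$. By (5), this is at most the last sum in (4).

Finally, multiplying by $\prod_{i\in J}\Lambda_{\ell_i}$ shifts the mean of $y$ to $\sum_{i\in J}s_{\ell_i}$. Thus
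$$
\mathbb E\Big[\psi_\ell(s_{\ell_1}+y)\prod_{i\in J}\Lambda_{\ell_i}\Big]=\mathbb E\,\psi_\ell(b_\ell-c+y)\ge A_{\ell^+}(c)\big(B_{\ell^+}(c)-e^\varepsilon\bar B_{\ell^+}(b_\ell)\big)_+
$$
by Jensen's inequality. This proves (4).

For the counterpart, Bob cheats in the same way, with $J$ the set of even $i$ with $2\le i\le k$. There is no conditioning on the first message, and the two inputs of Alice being compared are $c$ and $c+y$. ∎

### 6.5 Proof of Theorem 14

**Parameters.** Let $\eta_1=2^{1-k}\eta$, and let $\eta_i=2^{i-k-1}\eta$ for $2\le i\le k$. These sum to $\eta$. Starting from $n_k=K^{10}$, define downwards
$$
M_i=32m_i\ln n_i,\qquad X_i=M_i/\eta_i,\qquad n_{i-1}=e^{4X_i}.
$$
Recall that $m_k=1$ and that $m_i=n_i$ otherwise. Since $e^{X_i}\ge n_i^{32}$, we have $\sum_{i=1}^k1/n_i\le2/n_k$.

We check that the shifts of the first message fit within the privacy radius. Since $\eta_k\ge\eta/2$,
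$$5X_k\le\frac{3200\ln K}{\eta}=\frac{12800(\varepsilon+\ln(1/\theta))}{\eta^2}.$$
For $i\ge2$ we have $1/\eta_{i-1}\le2/\eta_i\le2X_i$ and $X_i\ge20$. So
$$
5X_{i-1}=640\,X_ie^{4X_i}/\eta_{i-1}\le1280X_i^2e^{4X_i}\le e^{5X_i}.
$$
The hypothesis on $d$ now gives $X_1\le d$. Hence $M_1\le\eta d\le R^2/4$.

**The coupling.** Choose a finite set $\mathcal S$ of leaves with $\sum_{\ell\in\mathcal S}q_\ell\ge1-\theta$. Let $\mu_\ell=\mathbb E\bar A_{\ell^+}(c)$ and $\nu_\ell=\mathbb E\bar B_{\ell^+}(c)$, so that $\sum_\ell\mu_\ell\nu_\ell\le p_{\rm ind}$. For $\ell\in\mathcal S$ let
$$
f_\ell=\min\Big\{1,\frac{\bar A_{\ell^+}}{K^2\mu_\ell}\Big\},\qquad h_\ell=\min\Big\{1,\frac{\bar B_{\ell^+}}{K^2\nu_\ell}\Big\},
$$
with $0/0=0$. For all other leaves let $f_\ell=h_\ell=0$. Each of these functions has Gaussian mean at most $K^{-2}$. Draw $c$ and $(s_w)$ from Lemma 17.

Call a node $w$ of depth $i$ regular if $0<F_w(c)\le K^2q_w$ and $\|s_w\|^2\le M_i$. This meets the requirements of Lemma 18. Call a leaf $\ell$ *good* if $\ell\in\mathcal R\cap\mathcal S$, $\bar A_{\ell^+}(a_\ell)\le K^2\mu_\ell$ and $\bar B_{\ell^+}(b_\ell)\le K^2\nu_\ell$.

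**Most leaves are good.** We claim that
$$
\mathbb E\sum_{\ell\text{ not good}}F_\ell(c)\le2\delta+4\theta. \tag{7}
$$
Leaves outside $\mathcal S$ contribute at most $\theta$. Leaves with $F_\ell(c)>Kq_\ell$ contribute at most $2\delta+2\theta$, by Lemma 15. It remains to consider leaves with $0<F_\ell(c)\le Kq_\ell$. These can fail to be good in three ways.

- Some prefix $w$ has $F_w(c)>K^2q_w$. The minimal such nodes have total $F$-mass at most $1$, and so total $q$-mass at most $K^{-2}$. The contribution is at most $1/K$.
- Some prefix has $\|s_{\ell_i}\|^2>M_i$. For a fixed leaf, Lemma 17(b) bounds the probability of this by $\sum_i2/n_i\le4/n_k$. The contribution is at most $4K/n_k\le1/K$.
- One of the last two conditions fails. For a fixed leaf this has probability at most $2/K^2$, by Markov's inequality and Lemma 17(a). The contribution is at most $2/K$.

Since $4/K\le\theta$, this proves (7).

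**The terms $\Gamma_v$ are small.** Let $v$ have depth $i-1$, where $2\le i\le k$. For regular children $w,w'$ we have $|\langle s_w,s_{w'}\rangle|\le M_i$. By convexity,
$$e^{\langle s_w,s_{w'}\rangle/\eta_i}-1\le e^{X_i}|\langle s_w,s_{w'}\rangle|/M_i.$$
Also $F_w(c)\le K^2q_v\,q(w\mid v)$ and $6m_i\le M_i$. Lemma 17(c) and Jensen's inequality therefore give
$$
\mathbb E\Gamma_v\le K^2q_v\,e^{X_i/2}\Big(\frac{n_i}{n_{i-1}}\Big)^{1/4}=K^2q_v\,n_i^{1/4}e^{-X_i/2}\le\frac{q_v}{n_i}.
$$
Summing over $v$ yields $\sum_v\mathbb E\Gamma_v\le2/n_k\le\theta$.

**Conclusion.** On a good leaf, $\bar A_{\ell^+}(a_\ell)\bar B_{\ell^+}(b_\ell)=K^4\mu_\ell\nu_\ell f_\ell(a_\ell)h_\ell(b_\ell)$. By (7), Lemma 18 and Lemma 17(a),
$$
\begin{aligned}
p_{\rm eq}=\mathbb E\sum_\ell F_{\ell^+}(c)&\le4\delta+7\theta+e^{2\varepsilon}\sum_{\ell\in\mathcal S}K^4\mu_\ell\nu_\ell\,\mathbb Ef_\ell(a_\ell)h_\ell(b_\ell)\\
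&\le4\delta+7\theta+e^{2\varepsilon}K^4\big(K^{-4}+2K^{-5}\big)\,p_{\rm ind}.
\end{aligned}
$$
Since $2e^{2\varepsilon}/K\le\theta$, the theorem follows. ∎

## 7 Application to Norm Verification

Equal inputs are shares of the zero vector, while independent inputs are typically shares of a long one. Rescaling Theorem 14 therefore bounds the gap.

**Theorem 19.** There is an absolute constant $c_0>0$ such that the following holds for all $d\ge1$, $r\ge2$, $0<\varepsilon\le1/2$, $\delta\le\varepsilon/20$ and $\beta\le1/20$. Every $r$-message $(\varepsilon,\delta)$-DZK protocol with gap $\rho$ and error $\beta$ satisfies
$$
\rho\ge c_0\,(\log^{(r-2)}d)^{1/4}/\varepsilon .
$$

*Proof.* By Proposition 5, the protocol is $(1,0.1)$-private at radius $R_0=1/(2\varepsilon)$. Put $\theta=1/200$, $C_0=12800(1+\ln200)$ and $\lambda=\log^{(r-2)}d$.

First, $\rho\ge R_0$. Otherwise, comparing $a=b$ with $\|a-b\|=R_0$ would give $0.95\le0.05e+0.1$, which is false. This settles the case $\lambda\le C_0$.

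Suppose now that $\lambda>C_0$. Put $\eta=\sqrt{C_0/\lambda}$, so that $d=\exp^{(r-2)}(C_0/\eta^2)$. Let $s=R_0\sqrt\theta/(2\sqrt{\eta d})$, and run the protocol on $(sa,sb)$. This rescaled protocol is $(1,0.1)$-private at radius $2\sqrt{\eta d/\theta}$, so Theorem 14 applies to it. Completeness gives $p_{\rm eq}\ge0.95$.

For independent $a,b\sim\mathcal N(0,(1+\eta)I)$, the variable $\|sa-sb\|^2$ is distributed as $2(1+\eta)s^2\chi^2_d$. The Chernoff bound gives $\Pr[\chi_d^2\le\theta^2d]\le(e\theta^2)^{d/2}\le2\theta$. If $\rho\le\theta s\sqrt d$, soundness would therefore give $p_{\rm ind}\le\beta+2\theta\le0.06$. Theorem 14 would then imply
$$
0.95\le0.06e^2+0.4+0.04<0.89,
$$
a contradiction. Hence $\rho>\theta s\sqrt d=\theta^{3/2}(\lambda/C_0)^{1/4}/(4\varepsilon)$. ∎

**Corollary 20.** Fix positive $\varepsilon\le1/2$, $\delta\le\varepsilon/20$ and $\beta\le1/20$. The optimal gap of $r$-message $(\varepsilon,\delta)$-DZK protocols with error $\beta$ is $\Theta((\log^{(r-2)}d)^{1/4})$, uniformly in $r\ge2$ and $d$. For every sufficiently large constant $\rho$, the least number of messages that achieves gap $\rho$ is $\log^*d\pm O(1)$.

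*Proof.* The first claim combines Theorems 12, 13 and 19. For the second, $r=\log^*d+2$ gives a constant gap. Conversely, a constant gap forces $\log^{(r-2)}d=O(1)$, and hence $\log^*d\le r+O(1)$. ∎

### 7.1 On More Than Two Verifiers

Additional verifiers do not help under the trust assumption of [Tal22], where only one verifier need be honest. Consider $S\ge2$ verifiers that hold additive shares and have private randomness only. They exchange finite strings in $t$ synchronous rounds, and Verifier 0 announces the verdict in the last round. As usual, cheating verifiers may be *rushing*: they may see the honest messages of a round before sending their own.

**Corollary 21.** Let $\varepsilon,\delta,\beta$ be as in Theorem 19. Suppose that such a protocol has gap $\rho$ and error $\beta$ on every sharing. Suppose also that, as in Definition 3, it is $(\varepsilon,\delta)$-DZK for every sharing against every proper coalition of malicious rushing verifiers. Then $\rho\ge c_0(\log^{(t-1)}d)^{1/4}/\varepsilon$.

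*Proof.* Let one party run Verifier 0 with share $a$. Let the other party run the remaining verifiers with shares $-b,0,\dots,0$. Arrange the communication between the two parties into $t+1$ alternating messages, where message $i$ carries what its sender transmits in rounds $i-1$ and $i$. Choose the first speaker so that Verifier 0 speaks last, and keep only the verdict in that last message.

A rushing coalition can carry out any cheating strategy in this two-party protocol. The two-party protocol is therefore $(\varepsilon,\delta)$-DZK, and Theorem 19 applies with $r=t+1$. ∎

## References

[Ach03] D. Achlioptas. Database-friendly random projections: Johnson–Lindenstrauss with binary coins. *J. Comput. Syst. Sci.*, 2003.

[BBC+19] D. Boneh, E. Boyle, H. Corrigan-Gibbs, N. Gilboa, Y. Ishai. Zero-knowledge proofs on secret-shared data via fully linear PCPs. *CRYPTO*, 2019.

[BBC+23] D. Boneh, E. Boyle, H. Corrigan-Gibbs, N. Gilboa, Y. Ishai. Arithmetic sketching. *CRYPTO*, 2023.

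[BNO08] A. Beimel, K. Nissim, E. Omri. Distributed private data analysis: Simultaneously solving how and what. *CRYPTO*, 2008.

[CB17] H. Corrigan-Gibbs, D. Boneh. Prio: Private, robust, and scalable computation of aggregate statistics. *NSDI*, 2017.

[DR14] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.

[Eld15] R. Eldan. A two-sided estimate for the Gaussian noise stability deficit. *Invent. Math.*, 2015.

[FK99] A. Frieze, R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.

[GGL98] O. Goldreich, S. Goldwasser, N. Linial. Fault-tolerant computation in the full information model. *SIAM J. Comput.*, 1998.

[GVZ06] R. Gradwohl, S. Vadhan, D. Zuckerman. Random selection with an adversarial majority. *CRYPTO*, 2006.

[HMST22] I. Haitner, N. Mazor, J. Silbak, E. Tsfadia. On the complexity of two-party differential privacy. *STOC*, 2022. arXiv:2108.07664.

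[IS03] Yu. Ingster, I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[KMN11] D. Kane, R. Meka, J. Nelson. Almost optimal explicit Johnson–Lindenstrauss families. *RANDOM*, 2011.

[Led01] M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

[MMP+10] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, S. Vadhan. The limits of two-party differential privacy. *FOCS*, 2010.

[Nel73] E. Nelson. The free Markoff field. *J. Funct. Anal.*, 1973.

[ROCT24] G. Rothblum, E. Omri, J. Chen, K. Talwar. PINE: Efficient verification of a Euclidean norm bound of a secret-shared vector. *USENIX Security*, 2024. arXiv:2311.10237.

[RZ01] A. Russell, D. Zuckerman. Perfect information leader election in $\log^*n+O(1)$ rounds. *J. Comput. Syst. Sci.*, 2001.

[SV08] S. Sanghvi, S. Vadhan. The round complexity of two-party random selection. *SIAM J. Comput.* 38(2):523–550, 2008.

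[Tal22] K. Talwar. Differential secrecy for distributed data and applications to robust differentially secure vector summation. arXiv:2202.10618, 2022.
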